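\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\supp}{\mathrm{supp}}

\title{How much a second measurement vector can hurt\\ orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compare orthogonal matching pursuit (OMP) with its version for multiple measurement vectors (OMPMMV) on one and the same real sensing matrix. Without noise, uniform recovery by the one is known to be equivalent to uniform recovery by the other. The main result shows that their robustness can nevertheless be very different, and determines the largest possible loss up to an absolute constant in the exponent. There are matrices with unit columns and arbitrarily small isometry constant on which OMP finds the support of every $k$-sparse vector under noise below $1/k$ times its smallest nonzero entry, while OMPMMV with two measurement vectors is defeated by an exponentially small perturbation of the measurements or of the matrix. If OMP tolerates a small constant noise level $\rho$, the worst tolerance of OMPMMV is $k^{-\Theta(1/\rho)}$. Passing from two measurement vectors to any larger number can at most square the tolerance, up to a constant.
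\end{abstract}

\section{Introduction}

The multiple measurement vectors (MMV) problem asks for a matrix $\bm X\in\mathbb R^{n\times L}$ with at most $k$ nonzero rows, given $\bm Y=\bm\Phi\bm X$ and the sensing matrix $\bm\Phi\in\mathbb R^{m\times n}$. The case $L=1$ is the single measurement vector (SMV) problem. The standard greedy algorithms for the two problems are OMPMMV and OMP. Under general perturbations, the algorithm receives $\tilde{\bm Y}=\bm Y+\bm B$ and $\tilde{\bm\Phi}=\bm\Phi+\bm E$, so that
\begin{equation}\label{model}
\tilde{\bm Y}=\tilde{\bm\Phi}\bm X+\bm N,\qquad \bm N=\bm B-\bm E\bm X .
\end{equation}

Ding, Chen and Gu \cite{DCG} gave a condition, based on the restricted isometry property (RIP), under which OMPMMV finds the support of $\bm X$ from (\ref{model}). They noted that it has the same form as their SMV condition \cite{DCG1}, with the smallest row norm in place of the smallest entry and the Frobenius norm in place of the $\ell_2$ norm. They also argued that joint recovery has an advantage over separate recovery. This raises a question about the algorithms themselves. \emph{If OMP is robust on a given matrix, must OMPMMV be robust on that matrix?}

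Earlier work points to a positive answer. In the noiseless case, Tropp's exact recovery condition \cite{Tropp} characterizes uniform recovery for every $L$ \cite{Chen,TGS,Davies}. The analogous equivalence holds for convex relaxation \cite{FG,Lai}. Further RIP conditions have been carried from SMV to MMV in \cite{Xu,Determe1}. For OMP, the sharp RIP condition is $\delta_{k+1}<1/\sqrt{k+1}$ \cite{Mo}, and under it the noise may be as large as $(1-\sqrt{k+1}\,\delta_{k+1})/2$ times the smallest nonzero entry \cite{Wen}. Such bounds treat a whole class of matrices at once, and they do not compare the two algorithms on one matrix. The negative results that we know are of a different kind. A signal of higher rank does not help OMPMMV in the worst case \cite{Davies}. Joint convex recovery can fail on particular signals for which separate recovery succeeds \cite{Berg}. Gaussian noise of fixed power per measurement vector need not average out as $L\to\infty$ \cite{Determe2}.

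We have not found the question above in the literature. In this paper it is answered in the negative, already for $L=2$, and the size of the loss is determined by matching upper and lower bounds.

\subsection{Notations and Assumptions}

All matrices are real, except where complex data are mentioned explicitly. We write $\bm\Psi=\tilde{\bm\Phi}$ for the matrix used by the algorithm, $\bm\psi_j$ for its columns, and $\bm\Psi_S$ for the submatrix of columns indexed by $S$. The orthogonal projector onto the range of $\bm\Psi_S$ is $\bm P_S$, and $\bm P_S^\bot=\bm I-\bm P_S$. The $j$th row of $\bm X$ is $\bm X(j)$, and $\bm X|_S$ consists of the rows indexed by $S$. The set of nonzero rows is $\supp(\bm X)$, and $\bm X$ is $k$-sparse if $|\supp(\bm X)|\le k$. As in \cite{DCG},
$$
t_0=\min_{j\in\supp(\bm X)}\|\bm X(j)\|_2 ,
$$
and $\|\bm E\|_2^{(k)}$ is the maximum of the spectral norms $\|\bm E_S\|_2$ over $|S|=k$. The all-ones vector is $\bm 1$, and the $j$th standard basis vector is $\bm e_j$. Inequalities between vectors are entrywise. Throughout, $0<\delta\le1/2$.

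\section{Background}

\subsection{OMPMMV and Its Noise Tolerance}

OMPMMV starts from $\Lambda=\emptyset$. In each iteration it computes
$$
\bm H=\bm\Psi^\T\bm P_\Lambda^\bot\tilde{\bm Y}
$$
and adds to $\Lambda$ an index $j$ that maximizes $\|\bm H(j)\|_2$. The rows of $\bm H$ indexed by $\Lambda$ vanish. For $L=1$ this is OMP.

We say that the algorithm \emph{succeeds} on $(\bm X,\bm N)$ if its first $|\supp(\bm X)|$ iterations select $\supp(\bm X)$, however ties are broken. The \emph{noise tolerance} of $\bm\Psi$ with $L$ measurement vectors is
$$
\rho_L=\inf\,\|\bm N\|_\F/t_0 ,
$$
where the infimum is over all nonzero $k$-sparse $\bm X\in\mathbb R^{n\times L}$ and all $\bm N$ on which the algorithm does not succeed. Padding with zero columns shows that $\rho_1\ge\rho_2\ge\cdots$. The question is how far below $\rho_1$ this sequence can fall.

\subsection{The RIP and the Exact Recovery Condition}

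The isometry constant $\delta_{k+1}$ of $\bm\Psi$ is the maximum of $\|\bm\Psi_S^\T\bm\Psi_S-\bm I\|_2$ over $|S|\le k+1$. Let $\mathcal M(k,\delta)$ be the class of matrices that have more than $k$ columns, all of unit norm, and satisfy $\delta_{k+1}\le\delta$. For such a matrix, define
\begin{equation}\label{gamma}
\gamma=1-\max_{1\le|S|\le k,\ j\notin S}\|\bm\Psi_S^\dag\bm\psi_j\|_1 .
\end{equation}
The exact recovery condition of \cite{Tropp}, imposed on all supports of size at most $k$, is $\gamma>0$.

\section{Contributions}

The answer is expressed by the function
$$
J(u,v)=u\ln\Big(1+\frac vu\Big)+v\ln\Big(1+\frac uv\Big)=\int_0^u\ln\Big(1+\frac vs\Big)\,ds,\qquad u,v>0 .
$$
It is symmetric, increasing in each argument, and homogeneous of degree one.

\medskip
\textbf{Theorem 1:}\quad There are absolute constants $c,C>0$ for which the following statements hold.
\begin{enumerate}
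\item[(a)] Suppose that $\delta^2k\ge2$ and $0<\rho\le\delta^2$. Then every $\bm\Psi\in\mathcal M(k,\delta)$ with $\rho_1\ge\rho$ satisfies
$$
\rho_L\ge\exp\big(-C\,J(\delta^2k,\delta/\rho)\big)\qquad\text{for all }L .
$$
\item[(b)] Suppose that $\delta^2k\ge2\cdot10^4$ and $0<\rho\le10^{-6}\delta$. Then there is a $\bm\Psi\in\mathcal M(k,\delta)$, with $n/m$ as large as desired, such that $\rho_1\ge\rho$ and
$$
\rho_2\le\exp\big(-c\,J(\delta^2k,\delta/\rho)\big).
$$
\end{enumerate}

\textit{Remark 1:} Where both parts apply, the worst tolerance with any number $L\ge2$ of measurement vectors is $\exp(-\Theta(J(\delta^2k,\delta/\rho)))$, uniformly in $k$, $\delta$, $\rho$ and $L$. The numerical constants have not been optimized.

\textit{Remark 2:} The hypothesis of \cite{DCG} forces the isometry constant below $1/(2\sqrt k+1)$. For such $\delta$, the maximum in (\ref{gamma}) is at most $\sqrt k\,\delta/(1-\delta)<1/2$, and Theorem 2 below gives $\rho_L\ge1/8$ for all $L$. This explains why SMV and MMV look alike there. Part (b) shows that $\rho_1/\rho_2$ becomes unbounded once $\delta$ is a constant factor larger.

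The reason for the loss is that two measurement vectors always detect a small value of $\gamma$, whereas one real measurement vector need not.

\medskip
\textbf{Theorem 2:}\quad Let $\bm\Psi\in\mathcal M(k,\delta)$. If $\gamma\le0$, then $\rho_L=0$ for all $L$. If $\gamma>0$, then
$$
\gamma/4\le\rho_L\le2\sqrt\gamma\qquad\text{for all }L\ge2 .
$$
In particular, $\rho_L\ge\rho_2^2/16$ for all $L$.

\medskip
\textit{Remark 3:} The lower bound follows the usual argument for noisy OMP \cite{Denis,Cai}. The upper bound shows that, for $L\ge2$, the dependence on $\gamma$ in that argument is necessary up to a square root. For $L=1$ it is far from necessary, by Theorem 1(b).

\textit{Remark 4:} On a real matrix, OMP for a complex vector coincides with OMPMMV for its real and imaginary parts. Hence Theorem 1(b) also separates real from complex signals for OMP itself. If all data are complex, Theorem 2 holds for $L=1$ as well, as shown after its proof. Thus a guarantee for all complex vectors transfers to MMV with at most a quadratic loss, and a guarantee for all real vectors does not.

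Two corollaries describe specific situations.

\medskip
\textbf{Corollary 1:}\quad Fix $\delta$, and let $k$ be sufficiently large.
\begin{enumerate}
\item[(a)] For fixed $0<\rho\le10^{-6}\delta^2$ and any $L\ge2$, the infimum of $\rho_L$ over the matrices in $\mathcal M(k,\delta)$ with $\rho_1\ge\rho$ is $k^{-\Theta(\delta/\rho)}$.
\item[(b)] Some matrix in $\mathcal M(k,\delta)$ has $\rho_1\ge1/k$ and $\rho_2\le\exp(-c\delta^2k)$.
\end{enumerate}

This follows from Theorem 1, because $J(u,v)\sim v\ln u$ as $u\to\infty$, and $J(\delta^2k,\delta k)\ge\delta^2k\,J(1,1)\ge\delta^2k$.

\medskip
\textbf{Corollary 2:}\quad Under the assumptions of Theorem 1(b), its matrix $\tilde{\bm\Phi}=\bm\Psi$ has the following properties. For all perturbations $\bm E$ and $\bm b$, OMP finds the support of every $k$-sparse vector $\bm x$ with
$$
\|\bm E\|_2^{(k)}\|\bm x\|_2+\|\bm b\|_2<\rho\,t_0 .
$$
However, OMPMMV fails with $\bm B=\bm 0$ for some rank-one $\bm E$ and some $k$-sparse $\bm X\in\mathbb R^{n\times2}$ with
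$$
\|\bm E\|_2\|\bm X\|_\F\le5\exp\big(-c\,J(\delta^2k,\delta/\rho)\big)\,t_0 .
$$

\textit{Remark 5:} In the example behind Theorem 1(b), OMP applied to the second measurement vector alone finds the whole support. The failure is caused by the first one, which is stronger by a factor of order $\gamma^{-1/2}$ and almost noiseless. This is a worst-case effect, and it does not conflict with the average-case gains in \cite{Gribonval}. If rows of $\bm H$ are compared in the $\ell_1$ norm, as in \cite{TGS}, no such imbalance is needed. Noise of norm at most $2\gamma t_0$ then defeats a two-column signal with $\|\bm X\|_\F\le3\sqrt k\,t_0$. This too is shown after the proof of Theorem 2.

\section{Proofs}

\subsection{Some Lemmas}

Lemmas 1--3 concern general matrices. Lemmas 4 and 5 describe the matrix used for Theorem 1(b).

\medskip
\textbf{Lemma 1:}\quad Let $\bm\Psi\in\mathcal M(k,\delta)$, and let $S,T$ be disjoint with $|S|+|T|\le k+1$. Then, for all $\bm z$,
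$$
\|\bm P_S^\bot\bm\Psi_T\bm z\|_2^2\ge\tfrac12\|\bm z\|_2^2,\qquad
\|\bm P_S\bm\Psi_T\bm z\|_2^2\le2\delta^2\|\bm z\|_2^2 .
$$

\begin{proof}
These facts are standard. The first vector equals $\bm\Psi\bm z'$ for a $(k+1)$-sparse $\bm z'$ with $\bm z'|_T=\bm z$. The second bound follows from $\|\bm\Psi_S^\T\bm\Psi_T\|_2\le\delta$ and $\|(\bm\Psi_S^\T\bm\Psi_S)^{-1}\|_2\le2$.
\end{proof}

For $|S|\le k$ and $j\notin S$, let $\bm q$ be the unit vector in the direction of $\bm P_S^\bot\bm\psi_j$. By Lemma 1,
\begin{equation}\label{q}
\bm\Psi_S^\T\bm q=\bm 0,\qquad\langle\bm\psi_j,\bm q\rangle\ge1/\sqrt2 .
\end{equation}

\textbf{Lemma 2:}\quad Let $\bm\Psi\in\mathcal M(k,\delta)$, and let $\bm x\ne\bm 0$ be $k$-sparse with $|\langle\bm\psi_i,\bm\Psi\bm x\rangle|=1$ for all $i\in\supp(\bm x)$. Then, for every $j\notin\supp(\bm x)$,
$$
\rho_1t_0\le\sqrt2\,\max\{0,\,1-|\langle\bm\psi_j,\bm\Psi\bm x\rangle|\}.
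$$

\begin{proof}
Take $S=\supp(\bm x)$ in (\ref{q}). Add noise in the direction $\pm\bm q$ whose norm is the right-hand side. The correlations on $S$ do not change. For the right sign, the correlation with $\bm\psi_j$ reaches modulus at least $1$. The first iteration can then select an index outside $S$.
\end{proof}

\textbf{Lemma 3 (Bang \cite{Bang}):}\quad If $\bm G$ is positive definite with unit diagonal, there is a vector $\bm\sigma$ with entries $\pm1$ such that all entries of $\bm G^{-1}\bm\sigma$ have modulus at least $1$.

\begin{proof}
Let $\bm\sigma$ maximize $\bm\sigma^\T\bm G^{-1}\bm\sigma$. Flipping $\sigma_i$ changes this value by $4(\bm G^{-1})_{ii}-4\sigma_i(\bm G^{-1}\bm\sigma)_i\le0$, and $(\bm G^{-1})_{ii}\ge1/G_{ii}=1$.
\end{proof}

The matrix for Theorem 1(b) is specified through its inverse Gram matrix $\bm M$. Let $0<\nu\le1/100$, and let $A\ge1$ and $w\ge2$ be integers. Put $K=\{w+1,\ldots,k+1\}$, and assume that $|K|\ge w/\nu^2$. Define $\theta=(1+\nu)/(1+2\nu)$, and define $\pi_1,\ldots,\pi_{w+1}$ and $d_1,\ldots,d_w$ by
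$$
\pi_1=1,\quad\pi_{p+1}=\Big(1+\frac\nu p\Big)\pi_p,\qquad
d_w=\frac12,\quad d_{p+1}=\Big(1+\frac Ap\Big)d_p .
$$
Since $A\ge\nu$,
\begin{equation}\label{dpi}
d_p/d_b\le\pi_p/\pi_b\le1\qquad(p\le b\le w).
\end{equation}
Let $\bm D$ be a diagonal matrix of order $k+1$ with
\begin{equation}\label{box}
1\le D_p\le1+\nu/p\quad(p\le w),\qquad1\le D_i\le1+\nu\quad(i\in K).
\end{equation}
For $p\le w$, put
$$
\zeta_p=D_p-1+\frac{2\theta\nu}{p+\nu},\qquad
\kappa_p=\theta\frac{\pi_p}{\pi_{w+1}}-d_p+\zeta_p .
$$
Let $\bm W$ be the symmetric matrix with
\begin{align}
W_{pq}&=\theta\pi_p\Big(\frac1{\pi_q}-\frac1{\pi_{q+1}}\Big)=\frac{\theta\nu\,\pi_p}{(q+\nu)\pi_q}&&(p<q\le w),\label{W}\\
W_{pi}&=\kappa_p/|K|&&(p\le w,\ i\in K),\nonumber
\end{align}
and with zeros on the diagonal and on $K\times K$. Finally, set $\bm M=\bm D-\bm W$.

\medskip
\textbf{Lemma 4:}\quad For every $\bm D$ satisfying (\ref{box}), the following hold.
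\begin{enumerate}
\item[(i)] $\bm W$ has nonnegative entries and $\|\bm W\|_2\le6\nu$. For $p,q\le w$,
$$
\nu/p\le\zeta_p\le3\nu/p,\qquad W_{pq}\le\nu/\max(p,q),\qquad\|\bm W\bm e_p\|_2\le2\nu/\sqrt p .
$$
\item[(ii)] Every principal submatrix of $\bm M$ is positive definite, and its inverse has nonnegative entries and spectral norm at most $2$.
\item[(iii)] $(\bm M\bm 1)_p=d_p$ for $p\le w$, and $d_i:=(\bm M\bm 1)_i\ge1/2$ for $i\in K$.
\item[(iv)] If $p<b\le w$, then $W_{pq}\ge\dfrac{d_p}{3d_b}W_{bq}$ for every index $q\ne p$.
\end{enumerate}
Moreover, $\bm D$ can be chosen so that $\bm M^{-1}$ has unit diagonal.

\begin{proof}
(i) The bounds on $\zeta_p$ and $W_{pq}$ follow from the definitions. Write $\lambda_p=\pi_p/\pi_{w+1}$. By (\ref{dpi}), $d_p\le(1+\nu)\lambda_p/2$. Since $\theta-(1+\nu)/2\ge1/3$,
\begin{equation}\label{kappa}
\tfrac13(\lambda_p+3\nu/p)\le\kappa_p\le\lambda_p+3\nu/p\le\sqrt2 .
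\end{equation}
The matrix with entries $1/\max(p,q)$ is entrywise at most the Ces\`aro matrix plus its transpose. Its norm is therefore at most $4$, by Hardy's inequality. The block of $\bm W$ between $\{1,\ldots,w\}$ and $K$ has norm $(\sum_p\kappa_p^2/|K|)^{1/2}\le2\nu$. Hence $\|\bm W\|_2\le6\nu$. Also,
$$
\|\bm W\bm e_p\|_2^2\le\nu^2\Big(\frac{p-1}{p^2}+\sum_{q>p}\frac1{q^2}\Big)+\frac2{|K|}\le\frac{4\nu^2}p .
$$

(ii) The eigenvalues of $\bm M$ are at least $1-6\nu\ge1/2$. The inverse of a principal submatrix $\bm M_{II}$ is $\sum_{t\ge0}(\bm D_{II}^{-1}\bm W_{II})^t\bm D_{II}^{-1}$, which has nonnegative entries.

(iii) Summing the identity $q\pi_{q+1}-(q-1)\pi_q=(1+\nu)\pi_q$ gives $\sum_{q<p}\pi_q=(p-1)\pi_p/(1+\nu)$. With (\ref{W}), this yields
$$
\sum_{q<p}W_{pq}=\theta\Big(\frac\nu{1+\nu}-\frac\nu{p+\nu}\Big),\qquad
\sum_{p<q\le w}W_{pq}=\theta\Big(1-\frac\nu{p+\nu}-\lambda_p\Big).
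$$
These two sums and $\kappa_p$ add up to $D_p-d_p$. For $i\in K$, the $i$th row sum of $\bm W$ is at most $2w/|K|\le2\nu^2$.

(iv) The case $q=b$ is trivial. By (\ref{W}), the ratio $W_{pq}/W_{bq}$ is at least $1$ for $q<p$. It is at least $\pi_p\pi_b/\pi_q^2\ge\pi_p/\pi_b$ for $p<q<b$, and it equals $\pi_p/\pi_b$ for $b<q\le w$. For $q\in K$, it equals $\kappa_p/\kappa_b\ge\pi_p/(3\pi_b)$, by (\ref{kappa}). Now apply (\ref{dpi}).

For the last claim, let $\bm M^{(p)}$ be $\bm M$ without its $p$th row and column, and let $\bm w_p$ be $\bm W\bm e_p$ without its $p$th entry. Consider the continuous map $\bm D\mapsto\bm D'$ given by
$$
D'_p=1+\bm w_p^\T(\bm M^{(p)})^{-1}\bm w_p,\qquad1\le p\le k+1 .
$$
By (i) and (ii), $1\le D_p'\le1+8\nu^2/p$ for $p\le w$. For $i\in K$, one has $\|\bm w_i\|_2^2\le2w/|K|^2\le2\nu^2$, so $1\le D_i'\le1+4\nu^2$. Thus the box (\ref{box}) is mapped into itself, and Brouwer's theorem gives a fixed point. At this point the Schur complement formula gives
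$$
1/(\bm M^{-1})_{pp}=D_p-\bm w_p^\T(\bm M^{(p)})^{-1}\bm w_p=1 .\qedhere
$$
\end{proof}

The next lemma is where a single real measurement vector is special. With $t_0=1$, no coefficient lies in the interval $(0,1)$. If a wrong index had the largest correlation, this gap would force the correlations on a range of later indices to fall short of the maximum. The matrix $\bm W$ passes this shortfall back to the wrong index.

\medskip
\textbf{Lemma 5:}\quad Let $\eta=\nu/(10^4A)$. Let $\bm h,\bm\xi\in\mathbb R^{k+1}$ and $\bm z=\bm M\bm h$. Suppose that $\|\bm\xi\|_2\le\eta$, and that $z_p-\xi_p\notin(0,1)$ whenever $h_p\ne0$. If $h_j=\|\bm h\|_\infty\ge1/3$, then $z_j>\eta$.

\begin{proof}
Suppose that $z_j\le\eta$. Put $\mu=h_j$ and
$$
\bm u=\mu\bm 1-\bm h\ge\bm 0,\qquad\bm f=\mu\bm d+\bm W\bm u\ge\bm 0 .
$$
By Lemma 4(iii), $z_p=f_p-D_pu_p$ for all $p$. Since $u_j=0$, we have $f_j\le\eta$. On the other hand, $f_p\ge\mu d_p\ge1/6$ for $p\ge w$. Hence $j<w$, and there is a smallest $b>j$ with $f_b\ge1/6$. It satisfies $b\le w$.

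Let $j\le p<b$, so that $f_p<1/6$. If $h_p=0$, then $u_p=\mu$ and $z_p<0$. Otherwise $z_p-\xi_p<1/6+\eta<1$, and the hypothesis gives $z_p\le\xi_p$. In both cases,
\begin{equation}\label{super}
D_pu_p\ge f_p-|\xi_p|\qquad(j\le p<b).
\end{equation}
Lemma 4(iv) and $W_{bp}\le\nu$ give $f_p+\nu u_p\ge d_pf_b/(3d_b)$. Combining this with (\ref{super}) and $D_p+\nu\le2$, we obtain
\begin{equation}\label{zone}
2u_p\ge\frac{d_p}{18\,d_b}-\eta\qquad(j\le p<b).
\end{equation}

We apply (\ref{zone}) just below $b$. Let $\ell=\lceil(b-1)/(2A)\rceil$, $a=b-\ell\ge1$, and $\omega=d_a/d_b$. If $b-1\le2A$, then $\ell=1$ and $\omega=(b-1)/(b-1+A)\ge(b-1)/(3A)$. If $b-1>2A$, then $\ell\le(b-1)/A$ and $a\ge(b-1)/2$, so $\omega\ge\exp(-A\ell/a)\ge e^{-2}$. In both cases,
\begin{equation}\label{omega}
\omega\ge\frac1{8A},\qquad\frac{\omega\ell}{b-1}\ge\frac1{15A}.
\end{equation}
In particular $\eta\le\omega/36$, so (\ref{zone}) gives $u_p\ge\omega/72$ for $\max(a,j)\le p<b$. Since $u_j=0$, it follows that $j<a$.

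Let $I=\{j,\ldots,a-1\}$. From $\pi_b/\pi_a\ge1+\nu\ell/(b-1)$ we get $1-\pi_a/\pi_b\ge\nu\ell/(2(b-1))$. Hence, for $p\in I$, (\ref{W}) and (\ref{omega}) give
$$
\sum_{q=a}^{b-1}W_{pq}u_q\ge\frac\omega{72}\,\theta\frac{\pi_p}{\pi_a}\Big(1-\frac{\pi_a}{\pi_b}\Big)\ge\beta\,\theta\frac{\pi_p}{\pi_a},\qquad\beta=\frac\nu{2160A}.
$$
By (\ref{super}), it follows that $(\bm M_{II}\bm u|_I)_p\ge\beta\theta\pi_p/\pi_a-|\xi_p|$. The row sums of $\bm M_{II}$ are
$$
(\bm M_{II}\bm 1)_p=d_p+\sum_{q\notin I}W_{pq}=\theta\frac{\pi_p}{\pi_a}+\chi_p,\qquad
\chi_p=\zeta_p+\sum_{q<j}W_{pq}\in\Big[0,\frac{3\nu j}p\Big].
$$
Therefore
\begin{equation}\label{compare}
(\bm M_{II}\bm u|_I)_p\ge\beta\big((\bm M_{II}\bm 1)_p-\chi_p\big)-|\xi_p|\qquad(p\in I).
\end{equation}

Let $\bm g=\bm M_{II}^{-1}\bm e_j$. By Lemma 4(ii), $\bm g\ge\bm 0$ and $\|\bm g\|_2\le2$. Moreover, $D_j\bm g=\bm e_j+\bm M_{II}^{-1}\bm W_{II}\bm e_j$, and $\|\bm\chi\|_2^2\le9\nu^2j^2\sum_{p\ge j}p^{-2}\le18\nu^2j$. Hence
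$$
\langle\bm g,\bm\chi\rangle\le3\nu+2\cdot\frac{2\nu}{\sqrt j}\cdot\nu\sqrt{18j}\le\frac12 .
$$
Taking the inner product of (\ref{compare}) with $\bm g$ gives $0=u_j\ge\beta/2-2\eta>0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Let $(S,j)$ attain the maximum in (\ref{gamma}). Put $\bm a=\bm\Psi_S^\dag\bm\psi_j$ and $\bm G=\bm\Psi_S^\T\bm\Psi_S$. Let $\bm s$ be a vector with entries $\pm1$ such that $\bm a^\T\bm s=\|\bm a\|_1=1-\gamma$. For a signal supported in $S$ and no noise, the first iteration has $\bm H|_S=\bm G\bm X|_S$ and $\bm H(j)=\bm a^\T\bm H|_S$. If $\gamma\le0$, Lemma 2 applied to $\bm x|_S=\bm G^{-1}\bm s$ gives $\rho_1=0$.

Now let $\gamma>0$. Take $\bm\sigma$ from Lemma 3 and $\bm q$ from (\ref{q}), put $\tau=1/\sqrt{2\gamma}$, and define
\begin{equation}\label{attack}
\bm X|_S=\bm G^{-1}(\tau\bm s,\ \bm\sigma),\qquad\bm N=(2\sqrt\gamma\,\bm q,\ \bm 0),
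\end{equation}
with $\bm X$ zero outside $S$. The second column ensures that $\supp(\bm X)=S$ and $t_0\ge1$. In the first iteration, each row of $\bm H|_S$ has norm $\sqrt{\tau^2+1}$. The first entry of $\bm H(j)$ is at least
$$
\tau(1-\gamma)+\sqrt{2\gamma}=\tau+\frac1{2\tau}>\sqrt{\tau^2+1}.
$$
A wrong index is selected, so $\rho_L\le\rho_2\le2\sqrt\gamma$ for $L\ge2$.

For the lower bound, let $\bm X$ be any nonzero $k$-sparse matrix, let $S$ now be its support, and suppose that $\|\bm N\|_\F<\gamma t_0/4$. Consider an iteration with $\Lambda\subsetneq S$, and put $T=S\setminus\Lambda$. Write $\tilde{\bm Y}=\bm\Psi_S\bm Z+\bm P_S^\bot\bm N$, where $\bm Z=\bm X|_S+\bm\Psi_S^\dag\bm N$. Then $\bm H|_T=\bm\Psi_T^\T\bm P_\Lambda^\bot\bm\Psi_T\bm Z|_T$, and Lemma 1 gives
$$
\mu:=\max_{i\in S}\|\bm H(i)\|_2\ge\frac{\|\bm Z|_T\|_\F}{2\sqrt{|T|}}\ge\frac{t_0-\sqrt2\,\|\bm N\|_\F}2>\frac{t_0}4 .
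$$
For $j\notin S$, one has $\bm H(j)=(\bm\Psi_S^\dag\bm\psi_j)^\T\bm H|_S+\bm\psi_j^\T\bm P_S^\bot\bm N$. Its norm is at most $(1-\gamma)\mu+\|\bm N\|_\F<\mu$. So an index in $T$ is selected, and induction gives $\rho_L\ge\gamma/4$.
\end{proof}

For Remark 4, use conjugate transposes, and choose $\bm s$ with entries of modulus $1$ such that $\bm a^*\bm s=1-\gamma$. Among the vectors with entries $h_l=s_l(\tau\pm\mathrm i)$, take one that maximizes $\bm h^*\bm G^{-1}\bm h$, and put $\bm x|_S=\bm G^{-1}\bm h$. Flipping the $l$th sign changes the maximized value by at least $4(\bm G^{-1})_{ll}-4|x_l|$, so $|x_l|\ge1$. Since $|h_l|=\sqrt{\tau^2+1}$ and $\mathrm{Re}\,\bm a^*\bm h=\tau(1-\gamma)$, this single vector replaces the signal in (\ref{attack}). The rest of the proof is unchanged.

For the $\ell_1$ rule in Remark 5, take $\bm X|_S=\frac12\bm G^{-1}(\bm s+\bm\sigma,\ \bm s-\bm\sigma)$. Its columns differ by $\bm G^{-1}\bm\sigma$, so $t_0\ge1/\sqrt2$, and $\|\bm X\|_\F\le2\sqrt k$. Every row of $\bm H|_S$ has $\ell_1$ norm $1$, and $\|\bm H(j)\|_1\ge1-\gamma$. Adding $\pm\sqrt2\,\gamma\bm q$ to one measurement vector closes this gap.

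\subsection{Proof of Theorem 1(a)}

\begin{proof}
Write $u=\delta^2k$ and $v=\delta/\rho$. The assumptions give $u,v\ge2$ and $1/\rho\le v^2$. By Theorem 2, $\gamma>0$, and it suffices to prove that $\ln(1/\gamma)=O(J(u,v))$.

Let $(S,j)$ attain the maximum in (\ref{gamma}). Changing the signs of columns affects neither $\gamma$ nor $\rho_L$, so we may assume that $\bm a=\bm\Psi_S^\dag\bm\psi_j\ge\bm 0$. Put $U=S\cup\{j\}$ and
$$
\bm x^0=(\bm\Psi_U^\T\bm\Psi_U)^{-1}\bm 1,\qquad\bm y=\bm\Psi_U\bm x^0 ,
$$
so that $\langle\bm\psi_i,\bm y\rangle=1$ for all $i\in U$.

We produce test signals for OMP by deleting the indices of $U$ one at a time, in the manner of backward elimination \cite{Couvreur}. Let $i_1=j$. Given $i_1,\ldots,i_p$, define
$$
S_p=U\setminus\{i_1,\ldots,i_p\},\qquad\bm P_{S_p}\bm y=\bm\Psi_{S_p}\bm x^p,\qquad\bm r_p=\bm P_{S_p}^\bot\bm y .
$$
If $p<|U|$, let $i_{p+1}\in S_p$ index an entry of $\bm x^p$ of smallest modulus, and call this modulus $t_p$. Then
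$$
\bm r_{p+1}=\bm r_p\pm t_p\bm g_p,\qquad\bm g_p=\bm P_{S_{p+1}}^\bot\bm\psi_{i_{p+1}} .
$$
The vector $\bm g_p$ has norm at most $1$, lies in the range of $\bm\Psi_{S_p}$, and is orthogonal to the range of $\bm\Psi_{S_{p+1}}$. Hence the $\bm g_p$ are mutually orthogonal, and
\begin{equation}\label{pyth}
\|\bm r_{p+1}\|_2^2\le\|\bm r_p\|_2^2+t_p^2 .
\end{equation}

The first residual is small. Indeed, $\bm r_1$ is a multiple of $\bm P_S^\bot\bm\psi_j$, and $\langle\bm\psi_j,\bm r_1\rangle=1-\bm a^\T\bm 1=\gamma$. By Lemma 1,
\begin{equation}\label{start}
\|\bm r_1\|_2\le\sqrt2\,\gamma .
\end{equation}
The later residuals are large. The RIP gives $\|\bm x^0-\bm 1\|_2\le2\delta\sqrt{k+1}\le\sqrt{8u}$. In the expansion of $\bm r_p$ over the columns of $\bm\Psi_U$, the coefficients at $i_1,\ldots,i_p$ are those of $\bm x^0$. Thus $\|\bm r_p\|_2\ge(\sqrt p-\sqrt{8u})/\sqrt2$. Since also $\bm r_{|U|}=\bm y$ has norm at least $1$,
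\begin{equation}\label{finish}
\|\bm r_p\|_2\ge1\qquad\text{if }p\ge18u\text{ or }p=|U| .
\end{equation}

The robustness of OMP limits the growth in between. For $1\le p<|U|$, the signal $\bm x^p$ satisfies the hypothesis of Lemma 2, and its nonzero entries have modulus at least $t_p$. Since $\rho_1\ge\rho>0$, that lemma gives
\begin{equation}\label{test}
\langle\bm\psi_i,\bm r_p\rangle=1-\langle\bm\psi_i,\bm\Psi_{S_p}\bm x^p\rangle\ge\rho\,t_p/\sqrt2\qquad(i\in\{i_1,\ldots,i_p\}).
\end{equation}

Fix an integer $P$ with $1\le P<|U|$, and let $P'=\min(2P,|U|)$. For $P\le p<P'$, define
$$
\bar{\bm\psi}=\frac1P\sum_{l=1}^P\bm\psi_{i_l},\qquad\alpha_p=\langle\bar{\bm\psi},\bm r_p\rangle,\qquad c_p=|\langle\bar{\bm\psi},\bm g_p\rangle| .
$$
Averaging (\ref{test}) gives $t_p\le\sqrt2\,\alpha_p/\rho$. Consequently,
$$
\langle\bar{\bm\psi},\bm r_{p+1}\rangle\le\alpha_p+t_pc_p\le\alpha_p(1+\sqrt2\,c_p/\rho).
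$$
All these $\bm g_p$ lie in the range of $\bm\Psi_{S_P}$. Bessel's inequality and Lemma 1 give $\sum c_p^2\le\|\bm P_{S_P}\bar{\bm\psi}\|_2^2\le2\delta^2/P$. There are at most $P$ terms, so $\sum c_p\le\sqrt2\,\delta$. By the inequality of arithmetic and geometric means,
$$
\alpha_p\le\Gamma_P\,\alpha_P\quad(P\le p<P'),\qquad\Gamma_P=(1+2v/P)^P .
$$
Since $\|\bar{\bm\psi}\|_2^2\le3/(2P)$, it follows that $t_p^2\le3\Gamma_P^2\|\bm r_P\|_2^2/(\rho^2P)$. Summing (\ref{pyth}) now yields
\begin{equation}\label{double}
\|\bm r_{P'}\|_2\le(2\Gamma_P/\rho)\,\|\bm r_P\|_2 .
\end{equation}

Apply (\ref{double}) for $P=1,2,4,\ldots$ until (\ref{finish}) applies. Only values $P<18u$ are used, and there are at most $\log_2(36u)$ of them. For these values,
$$
\sum_P\ln\Gamma_P\le2\sum_P\int_{P/2}^P\ln\Big(1+\frac{2v}s\Big)ds\le2J(18u,2v)\le36J(u,v).
$$
Together with (\ref{start}), this gives
$$
\ln(1/\gamma)\le\ln\sqrt2+\log_2(36u)\ln(2v^2)+36J(u,v).
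$$
Because $u,v\ge2$, the first two terms are $O(\ln u\ln v)$. Finally, if $u\le v$, then $\ln^2u\le u\ln2$ gives
$$
\ln u\ln v=\ln u\,\ln(v/u)+\ln^2u\le2u\ln(1+v/u)\le2J(u,v).
$$
The case $v\le u$ is symmetric.
\end{proof}

\subsection{Proof of Theorem 1(b) and Corollary 2}

\begin{proof}
Choose
$$
\nu=\delta/50,\qquad w=\lfloor\nu^2k/2\rfloor\ge4,\qquad A=\lfloor\delta/(10^6\rho)\rfloor\ge1 .
$$
Then $|K|\ge k/2\ge w/\nu^2$. Take $\bm M$ from Lemma 4 such that $\bm M^{-1}$ has unit diagonal. Let $\bm\Psi'$ be any matrix with unit columns whose pairwise inner products have modulus at most $\nu/k$. Normalized random sign matrices provide such a $\bm\Psi'$ with $n'$ columns and $O(k^2\nu^{-2}\ln n')$ rows, for any $n'\ge2$. Define
$$
\bm\Psi=\begin{pmatrix}\bm M^{-1/2}&\bm 0\\ \bm 0&\bm\Psi'\end{pmatrix}.
$$
Its columns have unit norm, and $n/m$ can be made as large as desired. Since $\|\bm M-\bm I\|_2\le7\nu$, the first block has isometry constant at most $8\nu$. The second has $\delta_{k+1}\le\nu$. Thus $\bm\Psi\in\mathcal M(k,\delta)$.

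\emph{One measurement vector.} Let $\bm x$ be $k$-sparse with support $S$ and $t_0=1$. Let the noise satisfy $\|\bm N\|_2\le\eta/2$, with $\eta$ as in Lemma 5. Suppose that, at an iteration with $\Lambda\subsetneq S$ and residual $\bm r=\bm P_\Lambda^\bot(\bm\Psi\bm x+\bm N)$, an index $j\notin S$ has the largest absolute correlation.

Put $U=\{1,\ldots,k+1\}\cup S\cup\{j\}$. This set has at most $k+1$ indices in each block, so $\|\bm\Psi_U^\dag\|_2\le\sqrt2$. Define
$$
\bm h=\bm\Psi_U^\T\bm r,\qquad\bm z=(\bm\Psi_U^\T\bm\Psi_U)^{-1}\bm h,\qquad\bm\xi=\bm\Psi_U^\dag\bm N .
$$
Then $\|\bm\xi\|_2\le\eta$. For $p\in\Lambda$ we have $h_p=0$, and for $p\in U\setminus\Lambda$ we have $z_p=x_p+\xi_p$. After changing the sign of both $\bm x$ and $\bm N$ if necessary, $h_j=\|\bm h\|_\infty$. Since $x_j=0$, we have $z_j\le\eta$.

The matrix $(\bm\Psi_U^\T\bm\Psi_U)^{-1}$ is block diagonal. Its first block is $\bm M$, whose absolute row sums are at most $2+2\nu$ by Lemma 4(iii). Its second block, if present, differs from the identity by a matrix with absolute row sums at most $\nu/(1-\nu)\le2\nu$. Any $p\in S\setminus\Lambda$ has $|z_p|\ge1-\eta$, so
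$$
h_j\ge\frac{1-\eta}{2+2\nu}\ge\frac13 .
$$
If $j$ belongs to the second block, then $z_j\ge(1-2\nu)h_j>\eta$. If $j$ belongs to the first block, Lemma 5 applies to the restrictions of $\bm h$ and $\bm\xi$ to that block, because no $x_p$ lies in $(0,1)$. It again gives $z_j>\eta$. Both cases are contradictions, so OMP succeeds. Hence
$$
\rho_1\ge\frac\eta2=\frac\delta{10^6A}\ge\rho .
$$

\emph{Two measurement vectors.} Take $j=1$ and $S=\{2,\ldots,k+1\}$ in (\ref{gamma}). Since $\bm M$ is the inverse Gram matrix of the first block, the vector $D_1\bm\psi_1-\sum_{q\in S}W_{1q}\bm\psi_q$ is orthogonal to every column indexed by $S$. Hence $\bm\Psi_S^\dag\bm\psi_1$ has the entries $W_{1q}/D_1$. By Lemma 4(iii), its $\ell_1$ norm is $1-d_1/D_1$. Therefore
$$
0<\gamma\le d_1=\frac1{2Q},\qquad Q=\prod_{p=1}^{w-1}\Big(1+\frac Ap\Big)=\binom{w-1+A}{A}\ge w\ge4 ,
$$
where $\gamma>0$ follows from $\rho_1>0$. The binomial coefficient $Q$ is at least $(1+A/(w-1))^{w-1}$ and at least $(1+(w-1)/A)^A$. So $\ln Q\ge J(w-1,A)/2$. Moreover, $w-1\ge\delta^2k/10^4$ and $A\ge\delta/(2\cdot10^6\rho)$. By Theorem 2 and the monotonicity and homogeneity of $J$,
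\begin{equation}\label{final}
\rho_2\le2\sqrt\gamma\le Q^{-1/4}\le\exp\big(-c\,J(\delta^2k,\delta/\rho)\big).
\end{equation}
This proves Theorem 1(b).

The first claim of Corollary 2 follows from (\ref{model}) and $\rho_1\ge\rho$. For the second, take $\bm X=(\bm x_1,\bm x_2)$ and $\bm q$ from (\ref{attack}), and set
$$
\bm E=-2\sqrt\gamma\,\bm q\,\bm x_1^\T/\|\bm x_1\|_2^2,\qquad\bm\Phi=\bm\Psi-\bm E .
$$
Both columns of $\bm N=-\bm E\bm X$ are multiples of $\bm q$, and the first is $2\sqrt\gamma\,\bm q$. The first iteration therefore fails, exactly as in the proof of Theorem 2. The matrix $\bm G$ in (\ref{attack}) has condition number at most $3$, so $\|\bm x_2\|_2^2\le18\gamma\|\bm x_1\|_2^2$. Thus
$$
\|\bm E\|_2\|\bm X\|_\F\le2\sqrt\gamma\,\sqrt{1+18\gamma}\le10\sqrt\gamma\,t_0 ,
$$
and (\ref{final}) completes the proof.
\end{proof}

\section{Conclusion}

In this paper, the robustness of OMP and OMPMMV has been compared on a common sensing matrix. Although the two algorithms have the same noiseless recovery condition, a second real measurement vector can reduce the tolerated perturbation from $\rho$ to $\exp(-\Theta(J(\delta^2k,\delta/\rho)))$. In the range covered by both parts of Theorem 1, no number of measurement vectors can do worse. The loss occurs whether the measurements or the sensing matrix are perturbed. Beyond two real measurement vectors, or one complex one, the further loss is at most quadratic. We do not know whether this last bound is attained.

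\end{document}
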